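# The Effective Flux Law of Mass-Conserving Cavitation over Smooth Periodic Textures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the steady Elrod–Adams complementarity problem of hydrodynamic lubrication for a smooth two-dimensional texture whose period tends to zero. The known homogenized equation contains two saturation functions with no relation between them. For every smooth periodic texture and every smooth macroscopic gap, we prove that the convective flux of any limit of bounded-energy solutions lies on a curve determined by a periodic complementarity problem. This closes the system. We then consider a bearing fed at prescribed pressure. For nominally parallel surfaces, the pressures converge to the unique pressure of an elliptic–hyperbolic problem with an entropy condition. For an arbitrary gap and a mirror-symmetric texture satisfying a monotonicity condition, they converge to the pressure of the usual flow-factor model. In contrast, for nominally parallel surfaces and any texture that deflects the mean full-film flux, there are boundary data for which that model gives the wrong pressure.

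**Keywords** Horizontal linear complementarity problem · Cavitation · Homogenization · Entropy solutions

**Mathematics Subject Classification** 35B27 · 35R35 · 76D08 · 90C33

## 1 Introduction

Cavitation in a lubricating film is commonly described by the Elrod–Adams model [1], in which pressure and void fraction are complementary unknowns [2]. Its discretization is a horizontal linear complementarity problem (HLCP), for which Mezzadri and Galligani [3] introduced projected Jacobi and Gauss–Seidel methods. On a finely textured surface, however, the grid must resolve every asperity, and one needs an averaged problem. For a full film, this is provided by flow factors [4] or by linear homogenization. With cavitation, the simplest choice is to insert the averaged coefficients into the original complementarity problem. We call the result the *flow-factor model*.

Its justification has remained incomplete. Bayada, Martin and Vázquez [5,6] computed the two-scale limit of the Elrod–Adams problem (see also [7]). Their equation contains two saturation functions, one for each direction. It reduces to a single saturation for special patterns, such as transverse or longitudinal roughness. To our knowledge, no relation between the two functions is known in general. The dam problem presents the same difficulty: Rodrigues [8] homogenized it for horizontal layers and for coefficients with separated variables, and reported an example of Alt showing that the unsaturated region is in general not stable under homogenization.

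Here we find the missing relation for all smooth periodic textures. The starting point is the convergence proof in [3], which merges the complementary unknowns into one signed variable and derives an $\ell^1$ estimate from column diagonal dominance. The continuous counterpart of column dominance is conservation of mass. We show that the corresponding estimate loses mass whenever a solution crosses a periodic one with nonzero pressure. Since the total loss is bounded, the solution must be close, in most cells, either to a state without pressure or to a member of one ordered family of periodic states.

Several tools come from earlier work. The comparison inequality uses the doubling of variables of Kružkov and Carrillo [9,10], with entropy processes as in [11] and variable diffusion as in [12]. Ordered periodic states replace constants in Dalibard's homogenization of viscous conservation laws [13], and the passage from small dissipation to local order is familiar from hydrodynamic limits [14]. The unique continuation argument in Sect. 5 follows an idea used for the dam problem in [15]. The main difficulties here are that diffusion vanishes in the cavities, so that the strong maximum principle does not apply there, and that the cell solutions have free boundaries which move with the macroscopic position. Lemmas 2.3 and 3.1 deal with these two points.

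Sect. 2 contains the comparison results, and Sect. 3 solves the cell problem. In Sect. 4, we prove the main result, Theorem 4.1, which identifies the flux law for all limits of bounded-energy solutions, whatever the boundary conditions. In Sect. 5, we prove convergence of the whole family of pressures for a pressure-fed bearing in two cases: nominally parallel surfaces, and mirror-symmetric textures satisfying a monotonicity condition. Sect. 6 gives criteria for that condition and shows that the flow-factor model fails for oblique grooves. Sect. 7 states what remains open.

## 2 Comparison Results for the Cavitation Problem

Let $e=e_1=(1,0)$ be the sliding direction. We write $t^\pm=\max\{\pm t,0\}$, use $\vee,\wedge$ for maximum and minimum, and set $H_\delta(t)=1\wedge(t^+/\delta)$. Differential equations and inequalities are meant in the sense of distributions.

Given smooth positive functions $a,b$ on an open subset of $\mathbb R^2$, the cavitation problem asks for a continuous $p\in H^1_{\rm loc}$ and a measurable $\rho$ such that

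$$\operatorname{div}(\rho e-a\nabla p)=0,\qquad p\ge0,\qquad 0\le\rho\le b,\qquad p\,(b-\rho)=0.\tag{1}$$

For a *subsolution*, the divergence is only required to be nonpositive. In lubrication, $a=h^3$ and $b=h$, where $h$ is the gap, and $\rho$ is the volume of liquid per unit area. The dam problem has $a=b$. With $r=b-\rho$, the equation reads $-\operatorname{div}(a\nabla p)-\partial_1r=-\partial_1b$, which is a continuous HLCP in $(p,r)$.

Since $\rho$ is bounded, the pressure of a solution satisfies Hölder estimates and, on interior discs, the Harnack inequality $\sup p\le C(1+\inf p)$. The constants depend on $a,b$ only through their bounds [16, Theorems 8.17, 8.18, 8.24, 8.29].

Both (1) and its limits will be written in the form

$$\operatorname{div}\big(F(u)-A\nabla u^+\big)=S,\tag{2}$$

where $A(x)$ is smooth, symmetric and positive definite on $\mathbb R^2$, $S$ is integrable, and $F:\mathbb R\to\mathbb R^2$ is Lipschitz and vanishes on $[0,\infty)$.

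A *process* on an open set $O$ is a bounded measurable function $u(x,\alpha)$, $\alpha\in(0,1)$, whose *pressure* $p=u^+$ is independent of $\alpha$, continuous and in $H^1(O)$. Brackets $\langle\cdot\rangle$ denote the average in $\alpha$. We call $u$ an *entropy subsolution* if

$$\operatorname{div}\big(\langle F(u\vee k)\rangle-A\nabla p\big)\le S\,\langle 1_{u>k}\rangle\qquad\text{for all }k<0.\tag{3}$$

Taking $k$ very negative gives $\operatorname{div}(\langle F(u)\rangle-A\nabla p)\le S$. If equality holds here, $u$ is an *entropy solution*. Testing this last inequality with $H_\delta(p)\zeta$, $\zeta\ge0$, shows that (3) also holds for $k=0$. These notions and the next two lemmas will also be used locally.

**Lemma 2.1** *Let $O$ be bounded and let $\Omega$ be $\mathbb R^2$ or a bounded Lipschitz domain. Let $u$ be an entropy subsolution in $O$, with pressure $p$ and source $S$. Let $v$ be an entropy solution in $O\cap\Omega$, with pressure $q$ and source $T$. If $\Omega\ne\mathbb R^2$, assume that $u=u_0$ outside $\Omega$ and $v\ge u_0$, for some Lipschitz function $u_0\le0$. Set*

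$$\Phi(x,z)=\int_0^1\!\!\int_0^1\big[F(u(x,\alpha)\vee v(z,\alpha'))-F(v(z,\alpha'))\big]\,d\alpha\,d\alpha'.$$

*Then*

$$\operatorname{div}\big(\Phi(x,x)-A\nabla(p-q)^+\big)\le(S-T)1_{p>q}+|S-T|\,1_{p=q}\quad\text{in }O,\tag{4}$$

*where the vector field and the right-hand side are extended by zero outside $\Omega$.*

*Proof* We regard $u,p,S$ as functions of $x$ and $v,q,T$ as functions of $z$. Put $I=1_{p>q}$, $H=H_\delta(p-q)$ and $H'=H_\delta'(p-q)$. Let $\kappa(x,z)$ be the average of $1_{u>v}$ in $\alpha,\alpha'$, so that $\kappa=I$ unless $p=q=0$. Take $0\le\xi\in C_c^\infty(O\times(O\cap\Omega))$.

If $q(z)=0$, we use (3) with $k=v(z,\alpha')$. If $q(z)>0$, then $\Phi(\cdot,z)=0$, and we test the inequality for $u$ with $H\xi$. Integrating in $z$ gives, as $\delta\to0$,

$$\iint(IA(x)\nabla p-\Phi)\cdot\nabla_x\xi+\iint_{q>0}H'\xi\,A(x)\nabla p\cdot\nabla p\le\iint S\kappa\xi+o(1).$$

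Subtracting the equation of $v$ from its entropy inequalities and approaching $k$ from below, we find

$$\operatorname{div}\langle F(v\vee k)-F(v)\rangle\le-T\langle1_{v<k}\rangle\qquad(k\le0).$$

We use this with $k=u(x,\alpha)$ if $p(x)=0$. If $p(x)>0$, then $\Phi=-\langle F(v)\rangle$, and we test the equation of $v$ with $H\xi$. Since $F(v)\cdot\nabla q=0$ a.e.,

$$-\iint(IA(z)\nabla q+\Phi)\cdot\nabla_z\xi+\iint_{p>0}H'\xi\,A(z)\nabla q\cdot\nabla q\le-\iint T\kappa\xi+o(1).$$

Let $B=A^{1/2}$. The gradient of a pressure vanishes a.e. on its zero set. Hence, the sum of the two integrals containing $H'$ is at least

$$2\iint H'\xi\,B(x)\nabla p\cdot B(z)\nabla q=\iint H\big\{\operatorname{div}_z(\xi B(z)B(x)\nabla p)-\operatorname{div}_x(\xi B(x)B(z)\nabla q)\big\}.$$

Adding the two inequalities and letting $\delta\to0$, we obtain

$$\iint\big[I(A(x)\nabla p-A(z)\nabla q)-\Phi\big]\cdot(\nabla_x+\nabla_z)\xi+R\le\iint\kappa\,(S-T)\,\xi,\tag{5}$$

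where

$$R=\iint I\big\{\operatorname{div}_z\big(\xi(B(z)-B(x))B(x)\nabla p\big)-\operatorname{div}_x\big(\xi(B(x)-B(z))B(z)\nabla q\big)\big\}.$$

Choose $\xi=\zeta(x)\,n^2\eta(n(z-x))$, where $\zeta\ge0$ has small support and $\eta$ is a mollifier. If $\zeta$ is supported near a point of $\partial\Omega$, take $\eta$ supported in an open cone of inward directions. In that case, also multiply $\xi$ by a cutoff in $x$ which equals one on $\overline\Omega$ and vanishes at distance $c/n$ from it. For small $c$, this $\xi$ is admissible. In the added layer, $I=0$ and $|\Phi|\le C|x-z|\le C/n$, so the layer contributes $o(1)$ as $n\to\infty$.

Consider the first divergence in $R$. Its integral in $z$ is zero, and the integral of its absolute value is at most $C\zeta(x)|\nabla p(x)|$. Moreover, $I$ is constant near $(x,x)$ whenever $p(x)\ne q(x)$. The second divergence behaves in the same way, with $x$ and $z$ exchanged. Therefore,

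$$\limsup_n|R|\le C\int_{p=q}(|\nabla p|+|\nabla q|)\,\zeta.$$

We pass to the limit in (5), using continuity of translations in $L^1$ and $\nabla p=\nabla q$ a.e. on $\{p=q\}$. This gives (4) with an additional integrable term, which vanishes a.e. outside the open set $G=\{p>0,\ q>0\}$. In particular, the left-hand side of (4) is a measure. In $G$, we have $-\operatorname{div}(A\nabla(p-q))\le S-T$, and testing with $H_\delta(p-q)\zeta$ gives (4) there. The additional term can thus be dropped. □

To apply this to (1), we associate with $(p,\rho)$ the *signed variable* $u=ap-(b-\rho)$. It plays the role of $a_{ii}x_i-b_{ii}y_i$ in [3]. Let $v$ be the signed variable of a second pair, with coefficients $\tilde a,\tilde b$. We define

$$w_\pm=\frac{(u^+-v^+)^\pm}{a},\qquad s_\pm=(v^--u^-)^\pm,\qquad L(w,s)=\partial_1s-\operatorname{div}(a\nabla w).\tag{6}$$

Then $aw_\pm+s_\pm=(u-v)^\pm$, which is the one-sided form of [3, Eq. (6)].

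**Lemma 2.2** *(i) Let $F(u)=(u\wedge0)e$. A process independent of $\alpha$ which satisfies (2) with "$\le$" is an entropy subsolution.*

*(ii) Let $u$ come from a subsolution of (1) with coefficients $a,b$, and $v$ from a solution with coefficients $\tilde a,\tilde b$. Then*

$$L(w_+,s_+)\le|E|,\qquad E=\partial_1(b-\tilde b)+\operatorname{div}\big(v^+\nabla\log(a/\tilde a)\big).$$

*If both are solutions, then also $L(w_-,s_-)=L(w_+,s_+)+E\le2|E|$.*

*Proof* (i) Testing with $H_\delta(p)\zeta$ shows that $\mu=\operatorname{div}(A\nabla p)+S1_{p>0}$ is a nonnegative measure. With $r=u^-$, we have $-\partial_1r\le\mu+S1_{p=0}$. Mollification and the chain rule give

$$-\partial_1\psi(r)\le\mu+S1_{p=0}\,\psi'(r)$$

for every smooth $\psi$ with $0\le\psi'\le1$. Letting $\psi(r)\to r\wedge(-k)$ and $\psi'(r)\to1_{r<-k}$ yields (3).

(ii) Let $V=\nabla\log a$. The function $u$ satisfies (2) with "$\le$", with $F$ as in (i), $A$ the identity and $S=-\partial_1b-\operatorname{div}(u^+V)$. Likewise, $v$ solves (2) with a source $T$ such that

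$$S-T=-\operatorname{div}((u^+-v^+)V)-E.$$

The first term vanishes a.e. on $\{u^+=v^+\}$. The right-hand side of (4) is therefore at most $-\operatorname{div}(aw_+V)+|E|$, which is the first claim. The second follows by subtracting the two equations. □

Next we examine the case of equality. A *mode* is a pair $(w,s)$ of nonnegative Radon measures on $\mathbb R^2$ satisfying $\partial_1s=\operatorname{div}(A\nabla w)$. Its support is that of $w+s$. In Sects. 3 and 4, $A$ will be the scalar $a$.

**Lemma 2.3** *(i) If $y$ lies in the support of a mode, so does $y+te$ for all $t\ge0$.*

*(ii) Let $P$ be an open $\mathbb Z^2$-periodic set meeting every horizontal line, and let $(w,s)$ be a nonzero mode with $s(P)=0$. Then $w$ is smooth in $P$, and $G=\{y\in P:w(y)>0\}$ is nonempty. Every mode vanishing on $G$ is zero.*

*Proof* (i) Suppose that $w+s$ vanishes near a point, say on $(-2\delta,2\delta)^2$. Given $\tau>0$, put

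$$\ell=y_1+\tau-(\tau+\delta)\,y_2^2/\delta^2,\qquad \zeta=(\ell^+)^N\vartheta(y_1),$$

where $\vartheta$ is smooth, equals one for $y_1\le0$ and vanishes for $y_1\ge\delta$. The support of $\zeta$ lies in $[-\tau,\delta]\times[-\delta,\delta]$. Since $|\nabla\ell|\ge1$, for large $N$ we have, on $U=\{\ell>0,\ y_1<0\}$,

$$\partial_1\zeta>0,\qquad\operatorname{div}(A\nabla\zeta)=N\ell^{N-2}\big[(N-1)A\nabla\ell\cdot\nabla\ell+\ell\operatorname{div}(A\nabla\ell)\big]>0.$$

Only $U$ contributes to the identity $\int\partial_1\zeta\,ds+\int\operatorname{div}(A\nabla\zeta)\,dw=0$. Thus, $w+s$ vanishes on $U$, which contains $-te$ for $0<t<\tau$.

(ii) In $P$, we have $\operatorname{div}(A\nabla w)=0$. Hence, $w$ is smooth there, and in each disc contained in $P$ it is either positive or identically zero.

Let $\Lambda\ne\emptyset$ be the projection of the support onto the $y_2$-axis. Suppose that the projection of an open disc $D\subset P$ meets $\Lambda$. By (i), $D+ne$ meets the support for all large integers $n$. Then $w>0$ on these translates, and the projection of $D$ lies in $\Lambda$. The projections of the discs in $P$ cover $\mathbb R$, so $\Lambda$ is open and closed, that is, $\Lambda=\mathbb R$. Consequently, $G$ meets every half-line $\{y+te:t\ge0\}$. The last claim now follows from (i). □

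## 3 The Cell Problem and the Effective Flux

Let $Y=\mathbb R^2/\mathbb Z^2$. From now on, $a(X,y)$ and $b(X,y)$ are smooth positive functions on $\mathbb R^2\times Y$. The macroscopic position $X$ ranges over a bounded set and is omitted when it is fixed.

Let $\chi_i$ be the periodic solution, with mean zero, of $\operatorname{div}_y(a(e_i+\nabla_y\chi_i))=0$. We set

$$Ae_i=\int_Ya(e_i+\nabla_y\chi_i),\qquad g=e+(\partial_{y_1}\chi_1,\partial_{y_1}\chi_2),\qquad\beta=\int_Yb\,g,\qquad\bar b=\int_Yb.\tag{7}$$

The symmetric positive definite matrix $A$ and the vector $\beta$ are the full-film flow factors. They are smooth in $X$. Note that $\int_0^1g\,dy_1=e$.

The *cell problem* is (1) on $Y$, with coefficients $a(X,\cdot),b(X,\cdot)$. Its solutions with zero pressure are the pairs $(0,\varrho(y_2))$ with

$$0\le\varrho\le\varrho_0,\qquad\varrho_0(y_2):=\min_{y_1}b(y_1,y_2).$$

We put $\pi_0=0$ and $m_0=\int_Y\varrho_0>0$.

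**Theorem 3.1** *(i) For each $\sigma>0$, the cell problem has exactly one solution $(\pi_\sigma,\varrho_\sigma)$ with $\int_Y\pi_\sigma=\sigma$. The set $P_\sigma=\{\pi_\sigma>0\}$ meets every horizontal line.*

*(ii) The signed variables $v_\sigma$, $\sigma\ge0$, are nondecreasing in $\sigma$ and continuous in $L^1(Y)$. They tend uniformly to infinity as $\sigma\to\infty$.*

*(iii) There is a Lipschitz curve $Q:[0,\bar b]\to\mathbb R^2$ such that every cell solution satisfies*

$$\int_Y(\varrho e-a\nabla\pi)=\int_Y\varrho\,g=Q\Big(\int_Y\varrho\Big).\tag{8}$$

*Moreover, $Q(m)=me$ for $m\le m_0$, and $Q(\bar b)=\beta$.*

*Proof* Schauder's theorem gives a periodic solution of $\operatorname{div}(bH_\delta(\pi)e-a\nabla\pi)=0$ with mean $\sigma$. Testing with $\pi^-$ shows that $\pi\ge0$. The function $\pi-\sigma$ is bounded in $H^1$ and in a Hölder norm, independently of $\delta$ and $\sigma$. Since $0\le\pi(1-H_\delta(\pi))\le\delta$, a limit as $\delta\to0$ is a cell solution.

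For any cell solution, let $W(y_2)=\int_0^1a\pi\,dy_1\ge0$. By the equation, $j=\int_0^1a\,\partial_2\pi\,dy_1$ is constant. Since $W'=j+\int_0^1\pi\,\partial_2a\,dy_1$, the function $W$ is $C^1$ and $|W'-j|\le CW$. If $W$ has a zero, then $W'=0$ there, so $j=0$, and Gronwall's lemma gives $W\equiv0$. Thus, a pressure which is not identically zero is positive somewhere on each horizontal line.

Now let $u,v$ be the signed variables of two cell solutions, with mean pressures $\sigma_u\ge0$ and $\sigma_v>0$. By Lemma 2.2, $L(w_\pm,s_\pm)\le0$. These measures have integral zero over $Y$, so both pairs are modes. Also, $s_+=0$ on $\{v>0\}$. Suppose that $(w_+,s_+)\ne0$. The pair $(w_-,s_-)$ vanishes where $u>v>0$, so Lemma 2.3 gives $(w_-,s_-)=0$ and $\sigma_u>\sigma_v$. We have proved that

$$\sigma_u\le\sigma_v\quad\Longrightarrow\quad u\le v.$$

This gives uniqueness and monotonicity. Monotone limits of cell solutions are cell solutions, which gives continuity at $\sigma>0$. The limit as $\sigma\downarrow0$ has zero pressure and lies above $v_0$, so it equals $v_0$. Finally, $|\pi_\sigma-\sigma|\le C$ completes (ii).

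Testing the cell equation with $\chi_i$, and the equation of $\chi_i$ with $\pi$, gives the first equality in (8). For zero pressure, the flux is $e\int_Y\varrho$. The mass

$$k_\sigma:=\int_Y\varrho_\sigma$$

is continuous and nondecreasing, and it runs from $m_0$ to $\bar b$. Since the $\varrho_\sigma$ are ordered,

$$\Big|\int_Y(\varrho_\tau-\varrho_\sigma)g\Big|\le\|g\|_\infty\,|k_\tau-k_\sigma|.$$

The flux is therefore a Lipschitz function of the mass. □

The next lemma allows the gap to vary on the macroscopic scale. Its proof uses no regularity of the free boundary.

**Lemma 3.1** *For each $\sigma>0$, we have $\|v_\sigma(X,\cdot)-v_\sigma(\tilde X,\cdot)\|_{L^1(Y)}\le C_\sigma|X-\tilde X|$.*

*Proof* Otherwise, there are $X_n,\tilde X_n$ for which this norm, denoted by $N_n$, satisfies $|X_n-\tilde X_n|=o(N_n)$. Since $N_n$ is bounded, we may assume that both sequences converge to one point $X$. By compactness and uniqueness, both pressures converge uniformly to $\pi_\sigma(X,\cdot)$.

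Form the pairs (6) for the two solutions, and divide them by $N_n$. By Lemma 2.2, their images under $L$ are bounded above by functions tending to zero in $L^1(Y)$. These images have integral zero, so they tend to zero in total variation. Along a subsequence, the normalized pairs therefore converge as measures to periodic modes $(w_\pm,s_\pm)$, which are not both zero.

On a compact subset of $P=P_\sigma(X)$, the second components vanish for large $n$. There, the first components are bounded in $L^1$ and solve elliptic equations whose right-hand sides are bounded measures. By interior regularity, they converge in $L^1_{\rm loc}(P)$. Hence, $s_\pm(P)=0$ and $w_+\wedge w_-=0$ in $P$.

By Lemma 2.3, exactly one of the modes is nonzero, and its first component has positive mass. Thus, $w_+(Y)\ne w_-(Y)$. However, the two pressures have the same mean. Before normalization, $\int_Y(w_+-w_-)$ is therefore $O(|X_n-\tilde X_n|)=o(N_n)$, a contradiction. □

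We set $Q(X,m)=\beta(X)$ for $m>\bar b(X)$. By Lemma 3.1, the continuity of $m_0$ and the uniform Lipschitz bound in $m$, the function $Q$ is jointly continuous.

## 4 The Limit Equation for General Textures

Let $\Omega$ be bounded and open. For a sequence $\varepsilon\to0$, let $(p_\varepsilon,\rho_\varepsilon)$ solve (1) in $\Omega$ with coefficients

$$a_\varepsilon(x)=a(x,x/\varepsilon),\qquad b_\varepsilon(x)=b(x,x/\varepsilon),$$

and let $J_\varepsilon=\rho_\varepsilon e-a_\varepsilon\nabla p_\varepsilon$. No boundary condition is imposed in this section.

In the variable $y=x/\varepsilon$, the functions $p^\varepsilon(y)=p_\varepsilon(\varepsilon y)/\varepsilon$ and $\rho^\varepsilon(y)=\rho_\varepsilon(\varepsilon y)$ solve (1) with coefficients $a^\varepsilon(y)=a(\varepsilon y,y)$ and $b^\varepsilon(y)=b(\varepsilon y,y)$. Let $u^\varepsilon$ be their signed variable.

Fix $\omega(y)=\omega_1(y_1)\omega_1(y_2)$, where $0\le\omega_1\in C_c^\infty(\mathbb R)$ and $\sum_{n\in\mathbb Z}\omega_1(\cdot+n)=1$. We define the local averages

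$$[f]_\varepsilon(X)=\int f(y)\,\omega(y-X/\varepsilon)\,dy,\qquad m_\varepsilon=[\rho^\varepsilon]_\varepsilon.$$

The local average of a periodic function is its mean. In the next statement, $Q,g,\varrho_\sigma,k_\sigma$ are taken at the point $X$.

**Lemma 4.1** *For each rational $\sigma>0$, there are fields $K^\sigma_\varepsilon$, bounded in $L^\infty_{\rm loc}(\Omega)$ and with divergences bounded in $L^1_{\rm loc}(\Omega)$, such that, along one subsequence and for a.e. $X$,*

$$K_\varepsilon^\sigma-Q(k_\sigma)+Q(m_\varepsilon\wedge k_\sigma)\to0,\tag{9}$$

$$[\rho^\varepsilon g]_\varepsilon-Q(m_\varepsilon)\to0,\qquad[(\rho^\varepsilon-\varrho_\sigma)^+g]_\varepsilon-Q(m_\varepsilon\vee k_\sigma)+Q(k_\sigma)\to0.\tag{10}$$

*Proof* For each $X$, form the pairs (6) with $u=u^\varepsilon$ and $v=v_\sigma(X,\cdot)$. The pair $(w_-,s_-)$ is bounded independently of $\varepsilon$. For $0\le\varphi\in C_c^\infty(\mathbb R^2)$, put $\varphi_X=\varphi(\cdot-X/\varepsilon)$ and

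$$K(X)=\int(s_-e-a^\varepsilon\nabla w_-)\,\varphi_X\,dy=\int\big(s_-\varphi_X\,e+w_-\nabla(a^\varepsilon\varphi_X)\big)\,dy.$$

On compact subsets of $\Omega$, this field is defined for small $\varepsilon$ and is uniformly bounded. It depends on $X$ through $\varphi_X$ and through $v_\sigma(X,\cdot)$. By Lemma 3.1 and the second formula for $K$, the latter dependence is Lipschitz, uniformly in $\varepsilon$. Hence,

$$\operatorname{div}K=\varepsilon^{-1}d_\varepsilon+O(1),\qquad d_\varepsilon(X):=\int\varphi_X\,dL(w_-,s_-).\tag{11}$$

On the support of $\varphi_X$, the two sets of coefficients differ by $O(\varepsilon)$ in $C^2$. By Lemma 2.2, the positive part of $L(w_-,s_-)$ has mass $O(\varepsilon)$ there. Thus, $\operatorname{div}K\le C$. Since $K$ is bounded, integration against a cutoff shows that $\operatorname{div}K$ is bounded in $L^1_{\rm loc}$. Then (11) gives $d_\varepsilon\to0$ in $L^1_{\rm loc}$. We define $K^\sigma_\varepsilon$ by the choice $\varphi=\omega$.

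Take a countable family of functions $\varphi$ such that each disc lies in $\{\varphi\ge1\}$ for one of them. Pass to a subsequence along which $d_\varepsilon(X)\to0$ for a.e. $X$, for all these $\varphi$ and all rational $\sigma$. Fix such an $X$, and translate $y$ by the integer part of $X/\varepsilon$. The coefficients then converge locally in $C^2$ to $a(X,\cdot),b(X,\cdot)$, and $L(w_\pm,s_\pm)\to0$ locally in total variation.

It suffices to show that every subsequence has a further subsequence satisfying (9) and (10) at $X$. We may assume that the fractional part of $X/\varepsilon$ converges. By the Harnack and Hölder estimates, two cases remain.

In the first case, $p^\varepsilon\to\infty$ locally uniformly. On each compact set, we eventually have $\rho^\varepsilon=b^\varepsilon$ and $(w_-,s_-)=0$. Hence, $m_\varepsilon\to\bar b$, and (9), (10) follow from (7) and (8).

In the second case, $p^\varepsilon$ converges locally uniformly and $\rho^\varepsilon$ converges weakly-$*$. The limit solves (1) in $\mathbb R^2$ with coefficients $a(X,\cdot),b(X,\cdot)$. Let $u$ be its signed variable. We may assume that, for every rational $\sigma$, the pairs $(w_\pm,s_\pm)$ converge weakly to modes $M_\pm$. Their first components are $(u^+-v_\sigma^+)^\pm/a$, and

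$$M_+-M_-=\big((u^+-v_\sigma^+)/a,\ v_\sigma^--u^-\big).$$

The second component of $M_+$ vanishes on $P_\sigma$, and $M_-$ vanishes where $u>v_\sigma>0$. By Lemma 2.3, one of the two modes is zero. Thus, $u\le v_\sigma$ or $u\ge v_\sigma$ throughout the plane, and $M_\pm$ are exactly the pairs (6) of $u$ and $v_\sigma$.

Let $\tau$ be the infimum of the positive rationals $\sigma$ with $u\le v_\sigma$. It is finite by Theorem 3.1(ii). If $\tau>0$, continuity gives $u=v_\tau$. Then $m_\varepsilon\to k_\tau$, and (9), (10) follow from (8).

If $\tau=0$, then $u\le v_0$. The pressure vanishes, and the limit density is a function $\varrho(y_2)\le\varrho_0$, possibly not periodic. Its local average $m$ is at most $m_0$. Because $\omega$ is a product and $\int_0^1g\,dy_1=e$, the local averages of $\varrho e$ and $\varrho g$ both equal $me=Q(m)$. Again, (9) and (10) follow. □

We also need the classical corrector identity. Let $Z_\varepsilon=s_\varepsilon e-a_\varepsilon\nabla w_\varepsilon$. Suppose that $s_\varepsilon$ is bounded, $w_\varepsilon\rightharpoonup w$ in $H^1_{\rm loc}$, and $\operatorname{div}Z_\varepsilon$ is locally bounded in the space of measures. Then

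$$Z_\varepsilon-s_\varepsilon\,g(x,x/\varepsilon)\rightharpoonup-A\nabla w.\tag{12}$$

Indeed, testing $\operatorname{div}Z_\varepsilon$ with $\varepsilon\chi_i(x,x/\varepsilon)\zeta(x)$ gives $Z_\varepsilon\cdot\nabla_y\chi_i\rightharpoonup0$. Moreover,

$$Z_\varepsilon\cdot(e_i+\nabla_y\chi_i)=s_\varepsilon g_i-\nabla w_\varepsilon\cdot a(e_i+\nabla_y\chi_i).$$

The field $a(e_i+\nabla_y\chi_i)$ is divergence free in $y$ and has mean $Ae_i$. Integration by parts and the strong $L^2_{\rm loc}$ convergence of $w_\varepsilon$ give (12).

We can now prove the main result.

**Theorem 4.1** *Let $a,b$ be smooth and positive on $\mathbb R^2\times Y$. Suppose that $p_\varepsilon\rightharpoonup p$ in $H^1_{\rm loc}(\Omega)$, and that $\rho_\varepsilon\rightharpoonup\rho$ and $J_\varepsilon\rightharpoonup J$ in $L^2_{\rm loc}(\Omega)$. Then there is a measurable function $m$ such that*

$$J=Q(x,m)-A\nabla p,\qquad\operatorname{div}J=0,\qquad p\ge0,\qquad0\le m\le\bar b,\qquad p\,(\bar b-m)=0.\tag{13}$$

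*For a.e. $x$, either $m(x)=\rho(x)$, or $Q(x,\cdot)$ maps the interval between these two values into a straight line.*

*Proof* Along a subsequence, Lemma 4.1 holds and $m_\varepsilon$ generates a Young measure $\nu_x$ on $[0,\bar b(x)]$. In this proof, brackets denote integration against $\nu_x$. A bounded sequence and its local averages have the same weak limit. Hence, $\nu_x$ has mean $\rho(x)$, and (10), (12) give

$$J=\langle Q\rangle-A\nabla p.\tag{14}$$

Passing to the limit in $p_\varepsilon(b_\varepsilon-\rho_\varepsilon)=0$ gives $p(\bar b-\rho)=0$. Thus, $\nu_x$ is the Dirac mass at $\bar b(x)$ where $p>0$.

It remains to show that $\langle Q\rangle$ lies on the curve. Write $U\times V=U_1V_2-U_2V_1$. We use the following consequence of Murat's lemma [17] and the div–curl lemma [18]. If $U_\varepsilon\rightharpoonup U$ and $V_\varepsilon\rightharpoonup V$ weakly-$*$ in $L^\infty_{\rm loc}$, with divergences bounded in $L^1_{\rm loc}$, then $U_\varepsilon\times V_\varepsilon\rightharpoonup U\times V$.

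We apply this to the fields in (9). With $F_k(t)=Q(x,t\wedge k)$, we obtain, for a.e. $x$,

$$\langle F_k\times F_l\rangle=\langle F_k\rangle\times\langle F_l\rangle.$$

This holds for $k=k_\sigma$ and $l=k_\tau$ with $\sigma,\tau$ rational, and hence for all $k,l\in[m_0,\bar b]$. Since $F_k(t)=\int_0^kQ'(s)1_{t>s}\,ds$, it can be written as

$$\int_0^k\!\!\int_0^lQ'(s)\times Q'(t)\,c(s,t)\,dt\,ds=0,\qquad c(s,t)=\nu_x([0,s\wedge t])\,\nu_x((s\vee t,\infty)).\tag{15}$$

Let $[m_-,m_+]$ be the convex hull of the support of $\nu_x$. Then $c>0$ on $(m_-,m_+)^2$.

If $m_-\ge m_0$, differentiation of (15) in $k$ and $l$ gives $Q'(s)\times Q'(t)=0$ for a.e. $s,t\in(m_-,m_+)$. If $m_-<m_0$, we take $k=m_0$ and differentiate in $l$. Since $Q'=e$ on $(0,m_0)$, we find $e\times Q'=0$ a.e. on $(m_-,m_+)$.

In both cases, $Q([m_-,m_+])$ is a compact connected subset of a line. It is therefore convex and contains $\langle Q\rangle$. Let $m(x)$ be the least $t\in[m_-,m_+]$ with $Q(x,t)=\langle Q\rangle$. This function is measurable and satisfies (13). The last assertion holds because $\rho(x)\in[m_-,m_+]$. □

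Thus, the two components of $J+A\nabla p$, which carry separate saturations in [5,6], are governed by one scalar. When the coefficients do not depend on $X$, every point of the curve occurs as a limit, as the rescaled cell solutions show.

## 5 Convergence for a Pressure-Fed Bearing

Let $\Omega$ be a bounded Lipschitz domain and let $\gamma\ge0$ be Lipschitz on $\overline\Omega$. The feeding boundary is $\Gamma=\{x\in\partial\Omega:\gamma(x)>0\}$. We assume that its relative boundary in $\partial\Omega$ is finite, and we put $O=\mathbb R^2\setminus\overline\Gamma$. The boundary conditions for a pressure $p$ and a flux $J$ are

$$p-\gamma\in H_0^1(\Omega),\qquad\operatorname{div}(1_\Omega J)\le0\quad\text{in }O.\tag{16}$$

The second condition says that liquid may leave, but not enter, through the rest of the boundary. For an immersed bearing, $\Gamma=\partial\Omega$ and it imposes nothing.

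Problem (1), (16) has a solution, obtained by the penalization used in Theorem 3.1. To check the outflow condition, test the penalized equation with $H_\eta(p)\zeta$, where $0\le\zeta\in C_c^\infty(O)$, and let first $\eta$ and then $\delta$ tend to zero.

In this section, $(p_\varepsilon,\rho_\varepsilon)$ denotes any solution of (1), (16) with coefficients $a_\varepsilon,b_\varepsilon$. The pressures are bounded in $H^1(\Omega)$ and in a Hölder norm on $\overline\Omega$. The pressures of the limit problems below are continuous on $\overline\Omega$ by the same estimate.

**Lemma 5.1** *Let $u,v$ be entropy solutions of (2) in $\Omega$ with the same source, whose pressures $p,q\in C(\overline\Omega)$ equal $\gamma$ on $\partial\Omega$. Suppose that $v\ge u_0$ for a Lipschitz function $u_0\le0$, and that $u$, extended by $u_0$, is locally an entropy subsolution in $O$. Then $K=\Phi(x,x)-A\nabla(p-q)^+$, extended by zero, is divergence free in $\mathbb R^2$.*

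*Proof* By Lemma 2.1, $\operatorname{div}K\le0$ in $O$. Near a point of $\Gamma$, both pressures are positive. There, $\Phi=0$ and $\operatorname{div}(A\nabla(p-q))=0$ in $\Omega$. Testing with $H_\delta(p-q)\zeta$ shows that $\operatorname{div}K\le0$ across $\Gamma$.

The finitely many remaining points are removable, since $K\in L^2$ and points have zero $H^1$-capacity in the plane. Finally, $K$ has compact support, so its nonpositive divergence has integral zero. □

We first treat nominally parallel surfaces, for which $a,b$ do not depend on $X$. The limit problem consists of (13), (16) and the entropy condition

$$\operatorname{div}\big(Q(m\vee k)-A\nabla p\big)\le0\quad\text{in }O,\qquad0\le k\le\bar b,\tag{17}$$

where $p=m=0$ outside $\Omega$. In a *generalized solution*, $m$ may also depend on $\alpha\in(0,1)$, and the fluxes are averaged in $\alpha$. Some conclusions will need the condition

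$$m\mapsto Q_1(X,m)\ \text{ is strictly increasing on }[0,\bar b(X)]\text{ for every }X.\tag{M}$$

**Theorem 5.1** *Let $a,b$ be independent of $X$. Problem (13), (16), (17) has a generalized solution, all generalized solutions have the same pressure $p$, and $p_\varepsilon\to p$ uniformly on $\overline\Omega$. If (M) holds, the solution $(p,m)$ is unique and independent of $\alpha$, and*

$$\rho_\varepsilon\rightharpoonup m,\qquad J_\varepsilon\rightharpoonup Q(m)-A\nabla p\qquad\text{in }L^2(\Omega).$$

*Proof* Given any sequence $\varepsilon\to0$, take a subsequence, a limit $p$ and a Young measure $\nu$ as in Theorem 4.1. Extended by zero, $(p_\varepsilon,\rho_\varepsilon)$ is a subsolution in $O$. By Lemma 2.2, the field

$$Z_\varepsilon=\big(\rho_\varepsilon-\varrho_\sigma(x/\varepsilon)\big)^+e-a_\varepsilon\nabla\big(p_\varepsilon-\varepsilon\pi_\sigma(x/\varepsilon)\big)^+$$

has nonpositive divergence in $O$. It vanishes outside $\Omega$ and is bounded in $L^2$, so its divergence is locally bounded as a measure. By (10) and (12), its limit is

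$$\int Q(t\vee k_\sigma)\,d\nu_x(t)-Q(k_\sigma)-A\nabla p.$$

By continuity in $k$, this gives the averaged form of (17) for $k\in[m_0,\bar b]$. For $k=0$, it follows from (14) and (16).

Now move the mass of $\nu_x$ in $(0,m_0)$ to the two endpoints, preserving its mean. Since $Q$ is linear on $[0,m_0]$, the fluxes already considered do not change. For the new measure, the flux in (17) is affine in $k\in[0,m_0]$, so (17) holds for all $k$. The quantile function $m(x,\alpha)$ of this measure gives a generalized solution with $\langle m\rangle=\rho$.

Let $(p,m)$ and $(q,\tilde m)$ be two generalized solutions. We apply Lemma 5.1 with

$$u=p+m-\bar b,\qquad v=q+\tilde m-\bar b,\qquad F(t)=Q((\bar b+t)^+)-\beta,\qquad u_0=-\bar b.$$

With $W=(p-q)^+$ extended by zero, we obtain $\operatorname{div}(\Phi-A\nabla W)=0$ in $\mathbb R^2$. Here, $\Phi$ vanishes on $\{q>0\}$ and outside $\Omega$.

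Let $G$ be a component of $\{x\in\Omega:q>0\}$. The function $q$ is $A$-harmonic in $G$. By the maximum principle, $\partial G$ contains a point of $\Gamma$. For a small disc $D$ about this point, $W$ is $A$-harmonic in the connected set $G\cup D$ and vanishes in $D\setminus\overline\Omega$. By analyticity, $W=0$ in $G$. Exchanging the two solutions, we conclude that $p=q$ wherever both are positive.

The set $G\cap\{p>0\}$ is therefore open and relatively closed in $G$. It is nonempty, since $\partial G$ meets $\Gamma$. Hence, $p=q$ on $\{q>0\}$ and, by symmetry, everywhere.

A compactly supported divergence-free field has integral zero, so $\int\Phi_1=0$. Under (M), $\Phi_1$ is the average of $(Q_1(m(x,\alpha))-Q_1(\tilde m(x,\alpha')))^+$. By symmetry, $m(x,\alpha)=\tilde m(x,\alpha')$ for a.e. $(x,\alpha,\alpha')$. This gives uniqueness and independence of $\alpha$. The convergence claims follow, since the limits do not depend on the subsequence. □

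We now allow an arbitrary macroscopic gap. The flow-factor model is

$$\operatorname{div}(\theta\beta-A\nabla p)=0,\qquad p\ge0,\qquad0\le\theta\le1,\qquad p\,(1-\theta)=0.\tag{18}$$

**Theorem 5.2** *Let $a(X,y)$ and $b(X,y)$ be even in $y_2$, and assume (M). Then (18), (16) has a unique solution $(p,\theta)$. Moreover, $p_\varepsilon\to p$ uniformly on $\overline\Omega$, and $J_\varepsilon\rightharpoonup\theta\beta-A\nabla p$ in $L^2(\Omega)$.*

*Proof* By uniqueness, $v_\sigma$ is even in $y_2$. Hence, $Q_2=0$ and $\beta=\beta_1e$. By (M), $\beta_1>0$ and $0\le Q_1\le\beta_1$. Theorem 4.1 shows that every limit solves (18), with $\theta=Q_1(x,m)/\beta_1$. The conditions (16) pass to the limit.

For any solution of (18), (16), the function $u=p-(1-\theta)\beta_1$ solves (2) with $F(u)=(u\wedge0)e$ and $S=-\partial_1\beta_1$. Its extension by $u_0=-\beta_1$ is a subsolution in $O$. Let $(q,\tilde\theta)$ be another solution. By Lemmas 2.2(i) and 5.1,

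$$\big((p-q)^+,\ \beta_1(\theta-\tilde\theta)^+\big)$$

is a mode with compact support. By Lemma 2.3(i), it is zero. Exchanging the two solutions proves uniqueness, and hence convergence of the whole family. □

## 6 Examples and Analysis

Condition (M) can often be checked without solving a complementarity problem. By (8) and the ordering of the cell solutions, it holds whenever $g_1=1+\partial_{y_1}\chi_1>0$. This is the case when $\nabla_y\log a$ is sufficiently small, by elliptic estimates. It is also the case when $a=a_1(X,y_1)a_2(X,y_2)$, since $g_1$ is then a positive multiple of $1/a_1$.

For the dam problem, (M) always holds. When $a=b$, the cell flux is $\varrho_\sigma(e-\nabla\pi_\sigma)$. Testing the cell equations with the pressures gives, for $\tau>\sigma\ge0$,

$$Q_1(k_\tau)-Q_1(k_\sigma)=\int_Y(\varrho_\tau-\varrho_\sigma)|e-\nabla\pi_\tau|^2+\int_Y\varrho_\sigma|\nabla(\pi_\tau-\pi_\sigma)|^2.$$

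If the right-hand side vanishes, then $\nabla\pi_\tau=\nabla\pi_\sigma$. This gradient is zero a.e. on $\{\varrho_\tau>\varrho_\sigma\}$, so the first integral forces $k_\tau=k_\sigma$.

We next show that the symmetry assumption in Theorem 5.2 cannot simply be dropped. The flow-factor model replaces $Q$ by the segment from $0$ to $\beta$. The true curve starts in the direction $e$, so it must bend when $\beta_2\ne0$. This affects the pressure as well as the flux in the cavity.

**Theorem 6.1** *Let $a,b$ be independent of $X$, and suppose that $\beta_2\ne0$. On the unit disc, there are boundary data $\gamma$ for which $\lim p_\varepsilon$ differs from the pressure of the unique solution of (18), (16).*

*Proof* Choose a unit vector $N$ with $\beta\cdot N>0>e\cdot N$, and put

$$\ell(x)=\frac{\beta\cdot N}{AN\cdot N}\,N\cdot x,\qquad\gamma=\ell^+.$$

Since $(\beta-A\nabla\ell)\cdot N=0$, the pair $(\ell^+,1_{\ell>0})$ solves (18), (16). It is the only solution, by the uniqueness argument of Theorem 5.2 in coordinates aligned with $\beta$.

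Suppose that the pressure in Theorem 5.1 were $p=\ell^+$. By (17), the bounded field

$$K=\langle Q(m\vee m_0)\rangle-m_0e-A\nabla p$$

has nonpositive divergence in $O$, and it vanishes outside the disc. In the half-disc $\{\ell>0\}$, we have $K\cdot N=-m_0\,e\cdot N=:c>0$.

Let $\vartheta_\delta$ be a compactly supported cutoff which vanishes within distance $2\delta$ of the two endpoints of $\Gamma$. We take it equal to one at the points of the closed disc farther than $3\delta$ from them, with $|\nabla\vartheta_\delta|\le C/\delta$. The function

$$\zeta_\delta=(1-H_\delta(N\cdot x))\,\vartheta_\delta$$

is nonnegative and has compact support in $O$. Therefore,

$$0\le\int K\cdot\nabla\zeta_\delta=-2c+O(\delta),$$

which is impossible for small $\delta$. □

As an example, take oblique grooves $h=h_0(y_1+y_2)$, with $h_0$ smooth, positive, periodic and nonconstant. Let $a=h^3$, $b=h$ and $a_*=(\int_Yh^{-3})^{-1}$. The correctors depend only on $y_1+y_2$, and

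$$g=\frac12\Big(\frac{a_*}{a}+1,\ \frac{a_*}{a}-1\Big),\qquad\beta_2=\frac12\left(\frac{\int_Yh^{-2}}{\int_Yh^{-3}}-\int_Yh\right)<0.$$

The sign follows from Chebyshev's inequality for the oppositely ordered functions $h$ and $h^{-3}$. Since $g_1>0$, all the conclusions of Theorem 5.1 hold. By Theorem 6.1, the flow-factor model fails for some data, however shallow the grooves are.

## 7 Conclusions

For every smooth periodic texture and smooth macroscopic gap, bounded-energy limits of the steady Elrod–Adams problem solve the nonlinear complementarity problem (13). Its flux curve is determined by a one-parameter family of problems on a single cell, whose discretizations are HLCPs of the kind considered in [3].

For a pressure-fed bearing, we have proved convergence of the pressures for nominally parallel surfaces, and for mirror-symmetric textures satisfying (M) with an arbitrary gap. The flow-factor model is exact in the second case, while it can fail in the first.

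For an asymmetric texture with a varying gap, Theorem 4.1 identifies the flux law, but we have not proved that the limit is independent of the subsequence. Discontinuous textures and rates of convergence are not treated.

## References

1. Elrod, H.G., Adams, M.L.: A computer program for cavitation and starvation problems. In: Cavitation and Related Phenomena in Lubrication, Proc. 1st Leeds–Lyon Symposium on Tribology, pp. 37–41 (1974)
2. Giacopini, M., Fowell, M., Dini, D., Strozzi, A.: A mass-conserving complementarity formulation to study lubricant films in the presence of cavitation. J. Tribol. **132**, 041702 (2010)
3. Mezzadri, F., Galligani, E.: Splitting methods for a class of horizontal linear complementarity problems. J. Optim. Theory Appl. **180**, 500–517 (2019)
4. Patir, N., Cheng, H.S.: An average flow model for determining effects of three-dimensional roughness on partial hydrodynamic lubrication. J. Lubr. Technol. **100**, 12–17 (1978)
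5. Bayada, G., Martin, S., Vázquez, C.: Two-scale homogenization of a hydrodynamic Elrod–Adams model. Asymptot. Anal. **44**, 75–110 (2005)
6. Bayada, G., Martin, S., Vázquez, C.: Effets d'anisotropie par homogénéisation dans un problème à frontière libre. C. R. Math. **340**, 541–546 (2005)
7. Martin, S.: Influence of multiscale roughness patterns in cavitated flows: applications to journal bearings. Math. Probl. Eng. **2008**, 439319 (2008)
8. Rodrigues, J.F.: Some remarks on the homogenization of the dam problem. Manuscripta Math. **46**, 65–82 (1984)
9. Kružkov, S.N.: First order quasilinear equations in several independent variables. Math. USSR Sb. **10**, 217–243 (1970)
10. Carrillo, J.: Entropy solutions for nonlinear degenerate problems. Arch. Ration. Mech. Anal. **147**, 269–361 (1999)
11. Eymard, R., Gallouët, T., Herbin, R., Michel, A.: Convergence of a finite volume scheme for nonlinear degenerate parabolic equations. Numer. Math. **92**, 41–82 (2002)
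12. Chen, G.-Q., Karlsen, K.H.: Quasilinear anisotropic degenerate parabolic equations with time-space dependent diffusion coefficients. Commun. Pure Appl. Anal. **4**, 241–266 (2005)
13. Dalibard, A.-L.: Homogenization of a quasilinear parabolic equation with vanishing viscosity. J. Math. Pures Appl. **86**, 133–154 (2006)
14. Rezakhanlou, F.: Hydrodynamic limit for attractive particle systems on $\mathbb Z^d$. Commun. Math. Phys. **140**, 417–448 (1991)
15. Carrillo-Menéndez, J., Chipot, M.: On the dam problem. J. Differ. Equ. **45**, 234–271 (1982)
16. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
17. Murat, F.: L'injection du cône positif de $H^{-1}$ dans $W^{-1,q}$ est compacte pour tout $q<2$. J. Math. Pures Appl. **60**, 309–322 (1981)
18. Tartar, L.: Compensated compactness and applications to partial differential equations. In: Nonlinear Analysis and Mechanics: Heriot–Watt Symposium, vol. IV, pp. 136–212. Pitman, Boston (1979)
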